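# A short proof that mean-variance stochastic programming is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed proved that, for every positive weight on the variance, mean-variance stochastic linear programming with simple recourse is NP-hard. We give a short proof by reduction from vertex cover. The only probabilistic calculation is the variance of a fair coin. The proof gives strong NP-hardness for every fixed positive weight, over a bounded polyhedron and with just two equally likely scenarios. The same construction works when the random right-hand sides are independent and uniform on $\{0,1\}$.

**Key words.** Stochastic programming, mean-variance objective, simple recourse, computational complexity, vertex cover.

## 1. Introduction

We study the mean-variance problem

$$\min\{\ \mathbb{E}[f(x,\omega)]+\lambda\mathbb{V}[f(x,\omega)] :\ x\in X\}, \tag{1}$$

in which $X\subset\mathbb{R}^n$ is a polyhedron given by linear inequalities, $\mathbb{V}$ denotes variance, and $\lambda>0$. The cost has *simple recourse*, that is,

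$$f(x,\omega)=\sum_{j=1}^n\Big[c_jx_j+q_j^+\big(x_j-\xi_j(\omega)\big)_+ +q_j^-\big(\xi_j(\omega)-x_j\big)_+\Big]. \tag{2}$$

Here $(t)_+=\max\{t,0\}$, the coefficients satisfy $q_j^++q_j^-\ge0$, and the random vector $\xi(\omega)$ takes finitely many values, called scenarios.

Ahmed [1, Theorem 1] showed that (1)-(2) is NP-hard for every $\lambda>0$, and we know of no other proof of this theorem. His reduction is from binary integer feasibility. It starts from a piecewise quadratic formula for the variance of a recourse term under a general discrete distribution. A three-point distribution is then tuned to $\lambda$ so that the contribution of each coordinate is minimized exactly at $x_j=\pm1$. The coordinates of $\xi$ are independent, so there are $3^n$ scenarios.

In this paper we avoid the variance formula, the piecewise calculation and the need to place the minima exactly. We let all demands equal $0$ or all equal $1$, according to one coin toss. The objective then becomes an increasing function of $\sum_j\min\{x_j,1\}$, and minimizing this sum over a suitable polytope is the vertex cover problem. Section 2 contains the complete proof. Section 3 treats independent demands, the setting of the instances in [1].

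The ingredients have precedents. Mannor and Tsitsiklis [7, Theorem 3] use a fair coin with a zero-reward branch to prove hardness of mean-variance optimization in Markov decision processes. Goerigk, Kasperski and Zieliński [3, Theorem 2] add a zero-cost scenario in a reduction for conditional value at risk. In both papers the decisions are discrete. Minimizing a sum of truncated convex functions is known to be NP-hard [2,6], and the rounding in Lemma 1 is the standard one for the linear relaxation of vertex cover (cf. [4]). Our contribution is to combine these ideas within the model (1)-(2). The only result we use without proof is the NP-completeness of vertex cover [5].

## 2. Complexity with two scenarios

Throughout, $\lambda>0$ is a fixed real number and the instance data are rational. Hardness refers to finding an optimal solution. For rational $\lambda$ we also prove it for deciding whether the optimal value is at most a given rational number.

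Let $G$ be a graph with vertices $1,\dots,n$ and a non-empty edge set $E$. A *vertex cover* is a set of vertices that meets every edge. Let $\tau\ge1$ be the least size of a vertex cover, and define

$$X=\{x\in[0,2]^n:\ x_i+x_j\ge2\ \text{ for all } \{i,j\}\in E\}, \tag{3}$$

$$d(x)=\sum_{j=1}^n\min\{x_j,1\},\qquad C(x)=\{j:\ x_j\ge1\}.$$

**Lemma 1.** *For every $x\in X$, the set $C(x)$ is a vertex cover and $|C(x)|\le d(x)$. Moreover, $\min_{x\in X}d(x)=\tau$.*

*Proof.* If $x_i+x_j\ge2$, then $x_i\ge1$ or $x_j\ge1$, so $C(x)$ is a cover. Each of its members contributes $1$ to $d(x)$ and the other terms are non-negative. Hence $\tau\le|C(x)|\le d(x)$. The vector equal to $2$ on a minimum cover and $0$ elsewhere lies in $X$ and has $d(x)=\tau$. □

**Theorem 1.** *For every fixed $\lambda>0$, problem (1)-(2) is strongly NP-hard, even when $X$ is bounded and there are only two scenarios, each of probability $1/2$.*

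*Proof.* We reduce from Vertex Cover, which is NP-complete [5]:

> *Given a graph $G$ with at least one edge and an integer $k$ with $1\le k\le n$, is $\tau\le k$?*

Take $X$ as in (3), put $r=\lceil1/\lambda\rceil$, and set $c_j=-2r$, $q_j^+=2r$ and $q_j^-=0$ for all $j$. Since $x_j-(x_j-\xi_j)_+=\min\{x_j,\xi_j\}$, the cost (2) is

$$f(x,\omega)=-2r\sum_{j=1}^n\min\{x_j,\xi_j(\omega)\}. \tag{4}$$

Let $\xi(\omega)$ be $(0,\dots,0)$ or $(1,\dots,1)$, each with probability $1/2$. For $x\in X$ the cost is then $0$ or $-2r\,d(x)$, so its mean is $-r\,d(x)$ and its variance is $r^2d(x)^2$. Thus the objective of (1) equals $g(d(x))$, where

$$g(t)=\lambda r^2t^2-rt. \tag{5}$$

Because $\lambda r\ge1$, the function $g$ is strictly increasing on $[1,\infty)$. By Lemma 1, the least value of $d$ on $X$ is $\tau\ge1$. Hence the optimal value of (1) is $g(\tau)$, and every optimal solution $x$ reveals $\tau=d(x)$. In particular, $\tau\le k$ if and only if the optimal value is at most $g(k)$.

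The instance is built in polynomial time, and its numbers are bounded in terms of $\lambda$ alone. For rational $\lambda$, the threshold $g(k)$ is an integer of size $O(n^2)$ divided by a fixed denominator. The hardness is therefore strong. □

The cost (4) is the negative revenue of a newsvendor who stocks $x_j$ units of item $j$ and sells at price $2r$. At this price the variance penalty outweighs the gain in expected revenue, so the vendor wants to sell as little as the stocking constraints allow. That is a concave minimization problem. Two scenarios are the fewest for which hardness can hold, unless P = NP: with one scenario the variance vanishes and (1)-(2) is a linear program.

## 3. Complexity with independent demands

Theorem 1 already contains the theorem of [1]. The proof in [1] also shows hardness when the coordinates of $\xi$ are independent and are specified by their marginal distributions. To recover this case, we toss a separate coin for each item and change nothing else.

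**Proposition 1.** *For every fixed $\lambda>0$, problem (1)-(2) is strongly NP-hard when $X$ is bounded and $\xi_1,\dots,\xi_n$ are independent and uniform on $\{0,1\}$.*

*Proof.* Keep the data (3)-(4). Means and variances now add over $j$, so the calculation leading to (5) gives the objective

$$\sum_{j=1}^n g(\min\{x_j,1\}).$$

The parabola $g$ has its unique minimum at $s=1/(2\lambda r)\in(0,1/2]$. Put $\Delta=g(1)-g(s)>0$. Each term with $j\in C(x)$ equals $g(s)+\Delta$, and every other term is at least $g(s)$. By Lemma 1, the objective at any $x\in X$ is therefore at least

$$n\,g(s)+\Delta\,|C(x)|\ \ge\ n\,g(s)+\Delta\,\tau. \tag{6}$$

The feasible vector equal to $2$ on a minimum cover and $s$ elsewhere attains the right-hand side. Hence $C(x)$ is a minimum cover for every optimal $x$, and $\tau\le k$ if and only if the optimal value is at most $n\,g(s)+\Delta k$. The numbers involved are polynomially bounded, as in Theorem 1. □

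For irrational $\lambda$, optimal solutions in this last construction can have irrational coordinates, but exact solutions are not needed. We have $\Delta=\lambda r^2(1-s)^2\ge1/4$. So by (6), any feasible $x$ whose objective exceeds the optimum by less than $1/4$ already yields a minimum cover $C(x)$.

## References

1. S. Ahmed. Convexity and decomposition of mean-risk stochastic programs. *Mathematical Programming*, 106:433–446, 2006.
2. S. Barratt, G. Angeris, and S. Boyd. Minimizing a sum of clipped convex functions. arXiv:1910.12342, 2019.
3. M. Goerigk, A. Kasperski, and P. Zieliński. Two-stage combinatorial optimization problems under risk. arXiv:1812.07826, 2018.
4. D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM Journal on Computing*, 11:555–556, 1982.
5. R. M. Karp. Reducibility among combinatorial problems. In R. E. Miller and J. W. Thatcher, editors, *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
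6. T. Liu and H. Jiang. Minimizing sum of truncated convex functions and its applications. *Journal of Computational and Graphical Statistics*, 28:1–10, 2019.
7. S. Mannor and J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. arXiv:1104.5601, 2011.
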